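# Deterministic Truthful Allocation under Private Demands: Constant-Factor Nash Welfare in One Shot, Near-Optimal Loss over a Horizon

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sequential resource allocation, mechanism design without payments, Nash social welfare, private demands.

## Summary

A supplier divides a fixed stock of divisible resources, without payments, among agents whose valuations and demands are both private. Zeng et al. (2025) seek sequential mechanisms for this model that combine incentive compatibility (IC) with high Nash social welfare (NSW). They leave open whether the guarantees must deteriorate with the horizon $T$. We construct a deterministic, exactly IC mechanism whose one-shot NSW is within an absolute constant of optimal. We use it to show that the best worst-case NSW ratio over $T$ rounds is $T^2$ up to logarithmic factors, with or without incentive constraints.

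## Contribution(s)

1. For separable concave utilities, we give a deterministic, prior-free, exactly IC one-shot mechanism whose NSW (the geometric mean of utilities) is within a constant factor of optimal.
   **Context:** The Partial Allocation mechanism of Cole et al. (2013) requires homogeneous utilities and is manipulable when demands are private. To our knowledge, the best published deterministic IC guarantee with private demands is the factor $N$ of equal division, where $N$ is the number of agents. Our constant, $4\cdot10^5$, is large and has not been optimized.
2. In the sequential model of Zeng et al. (2025), we obtain zero full exploitability and NSW within $O(T^2\log^3(2T))$ of the hindsight optimum on every demand sequence. We also show that every sequential mechanism, IC or not, loses a factor $T^2/12$ on some instance.
   **Context:** The full exploitability and welfare bounds of Zeng et al. (2025) assume a correction condition, and their welfare bound covers one resource. Our lower bound uses $T^2$ agents, exponentially many resources, and an exponential range of valuations.

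## Abstract

We consider payment-free allocation of divisible resources to agents who can misreport both what they value and how much they need. For separable concave utilities, we give a deterministic, dominant-strategy incentive compatible mechanism that approximates the optimal Nash social welfare within a large absolute constant. Moreover, no allocation improves more than an $O(\log^3\tau/\tau)$ fraction of the agents by more than a factor $\tau\ge2$. For clipped linear utilities with demands arriving over a known horizon $T$, this yields zero full exploitability and Nash welfare within $O(T^2\log^3(2T))$ of the hindsight optimum. When the number of agents, the number of resources, and the range of valuations are unrestricted, a loss of $\Omega(T^2)$ is necessary even with truthful agents. Finally, if agents report distributions of their total demands in advance and these have bounded coefficient of variation, a constant factor is achievable for every horizon, with truthful behavior maximizing expected utility.

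## 1 Introduction

A food bank or a computing cluster must ask its users which resources they value and how much of each they need. Users can lie about either. Zeng et al. (2025) formalize this problem with requests arriving over $T$ rounds, and propose a meta-algorithm that turns a one-shot mechanism into a sequential one. Their work raises two questions.

The first is whether a good one-shot building block exists. The standard candidate is the Partial Allocation (PA) mechanism of Cole et al. (2013), which charges an agent by scaling down its bundle. An agent with a private demand can undo this charge by inflating its request (Example 1). Thus PA does not provide exact IC in this model, even for $T=1$.

The second is how the horizon affects what can be achieved. The bounds of Zeng et al. (2025) grow with $T$. The authors suggest that this may be unavoidable unless the demands have more structure.

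We answer both questions for the multiplicative approximation of NSW.

### Main Contributions

- We introduce the **R**ationed **M**enu **M**echanism (`RMM`). It is deterministic and exactly IC for all separable concave utilities (Theorem 1), and its NSW is within a constant factor of optimal. Against any competing allocation, only a small fraction of agents lose a large factor (Theorem 2).
- We determine the worst-case cost of the horizon up to logarithmic factors. Running `RMM` in every round has zero full exploitability and ratio $O(T^2\log^3(2T))$ (Theorem 3). On instances of unrestricted size and valuation range, no sequential mechanism beats $T^2/12$ (Theorem 4).
- We remove the dependence on $T$ when agents can forecast their total demands with bounded coefficient of variation (Theorem 5). The forecasts may be private and the demands may be correlated.

### 1.1 Related Work

The closest one-shot result is that of Cole et al. (2013). For utilities that are homogeneous of degree one, PA is truthful and gives every agent a $1/\mathrm e$ fraction of its proportionally fair utility. Treating the PA fraction as a probability extends truthfulness in expectation to other concave utilities, but can leave agents empty-handed. Zeng et al. (2024) learn approximately IC mechanisms for private demands. Garg et al. (2025) show that competitive equilibria achieve an $\mathrm e^{-1/\mathrm e}$ fraction of the optimal NSW for concave utilities, but these equilibria are manipulable in finite markets. They also prove a substitutes property of separable utilities related to our Lemma 1(b).

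For sequential demands, Hassanzadeh et al. (2023) optimize NSW with truthful agents. Salamat et al. (2026) characterize IC rules for one resource with private demands. When the goods arrive online, Banerjee et al. (2022) show that NSW cannot be approximated better than linearly in $N$ without predictions, and Aleksandrov & Walsh (2019) connect strategyproofness to memoryless rules. Our lower bound combines the growing values and departing agents of Banerjee et al. (2022) with a halving construction in the style of Azar et al. (1995).

Several ingredients of our mechanism have precedents. Rationing at fixed prices goes back to Drèze (1975). Our resource weights are, apart from a small floor, the revenues in the price discrimination market of Goel & Vazirani (2011). Computing each agent's offer without its report, and then bounding the resulting over-allocation, resembles the approach of Eden et al. (2023) to interdependent values. Our contribution is a way to make such offers stable for utilities that are not homogeneous.

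## 2 Problem Formulation – Allocation with Private Demands

We use the model of Zeng et al. (2025). There are $N$ agents, $M$ divisible resources with budgets $B_m>0$, and a known horizon $T$. Agent $i$ has private valuations $v_{i,m}>0$, which it reports once. In round $t$ it has private demands $x^{[t]}_{i,m}\ge0$, which do not depend on earlier allocations.

A sequential mechanism chooses allocations $a^{[t]}_{i,m}\ge0$ from the reports received up to round $t$. Allocations cannot exceed reported demands, and $\sum_{t,i}a^{[t]}_{i,m}\le B_m$. The utility of agent $i$ is
$$U_i=\sum_{t=1}^T\sum_{m=1}^M v_{i,m}\min\{a^{[t]}_{i,m},x^{[t]}_{i,m}\}.$$

### 2.1 Mechanism Design Objectives

**Definition 1 (Nash Social Welfare)** *We set $\mathbf{NSW}=(\prod_iU_i)^{1/N}$. We write $\mathbf{OPT}$ for its maximum over all feasible allocations chosen with knowledge of every valuation and demand.*

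This is the $N$-th root of the product used by Zeng et al. (2025), which is the usual normalization for approximation ratios.

**Definition 2 (Full Exploitability)** *Fix the reports of all agents other than $i$. The full exploitability of agent $i$ is the largest increase in $U_i$ that it can obtain by misreporting its valuations and its entire demand sequence.*

The deviating agent may know the whole future, so zero full exploitability is an ex post guarantee.

### 2.2 One-Shot Allocation ($T=1$)

For one round we allow a larger class of utilities.

**Definition 3 (Separable Concave Utility)** *A utility is separable concave if $u_i(a_i)=\sum_m g_{i,m}(a_{i,m})$, where each $g_{i,m}:[0,B_m]\to\mathbb R_+$ is continuous, concave, and nondecreasing.*

Private demands correspond to $g_{i,m}(a)=v_{i,m}\min\{a,x_{i,m}\}$. We allow $g_{i,m}(0)>0$, which can encode past allocations. A one-shot mechanism is IC if reporting $g_i$ truthfully maximizes $u_i$, whatever the other agents report.

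**Example 1** *Two agents share one unit of one resource. Both have valuation $1$, and their demands are $1/4$ and $1$. PA computes the NSW-maximizing allocation $(1/4,3/4)$. It then scales agent 1's share by the ratio of agent 2's utility with and without agent 1. Agent 1 receives $\frac14\cdot\frac34=\frac3{16}$. By reporting demand $1$, it receives $\frac12\cdot\frac12=\frac14$. Hence deterministic PA is not IC with private demands. This does not contradict Cole et al. (2013), since clipped utilities are not homogeneous.*

**Why are private demands difficult?** A deterministic IC mechanism gives each agent its favorite bundle from a menu determined by the other reports. The $N$ separate choices must fit within the budgets. Market prices computed without each agent do not ensure this, because a tiny price difference can send many agents to the same resource. In addition, an agent whose main need is cheap to satisfy will spend its remaining credits on resources that it barely values. NSW maximization largely ignores this demand, but a feasible mechanism must accommodate it.

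## 3 The Rationed Menu Mechanism

`RMM` restricts prices to a fixed grid and absorbs changes in the reports through spending caps. These caps move little when one agent is removed. The mechanism can therefore bound each agent's real purchases by its simulated demand in the market without any one other agent. It uses these bounds to price additional units safely.

Rescale so that $B_m=1$. Agents who report the zero utility receive nothing and are removed, and $N$ counts those remaining. All prices are in artificial credits.

**Resource weights.** For $S\subseteq[N]$, let $z(S)$ maximize $\prod_{j\in S}u_j(z_j)$ over feasible allocations. Put $\alpha_j(S)=1/u_j(z_j(S))$ for $j\in S$, and $\alpha_j(S)=0$ otherwise. Define
$$F_m(\alpha)=\max_{a\ge0,\ \sum_ja_j\le1}\ \sum_j\alpha_jg_{j,m}(a_j),\qquad w_m(S)=\frac1M+F_m(\alpha(S)).\tag{1}$$
A superscript $-i$ refers to $S=[N]\setminus\{i\}$. We write $z$ and $w_m$ for $z([N])$ and $w_m([N])$.

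**Levels and listings.** The mechanism builds one menu for each level $\ell=1,\dots,L$, where $L=\lceil\log_2N\rceil+3$. Level $\ell$ has parameters
$$\Lambda=2^{\ell+4},\qquad K=4\Lambda+2,\qquad \sigma=\frac1{5\ell(\ell+1)},\qquad \eta=\frac{3\sigma}{2K}.$$
We omit the index $\ell$ when the level is fixed.

A *listing* $e=(m,k)$, with $k\in\mathbb Z$, sells resource $m$ at unit price $\pi_e=4^k/\sigma$. Its capacity, measured in credits, is
$$c_{(m,k)}(S)=\big(\min\{\Lambda w_m(S)-4^k,\ 4^{k+1}-\Lambda w_m(S)\}\big)^+\le\tfrac32\cdot4^k.\tag{2}$$
For each resource, only the listing with index $k_m(S)=\lfloor\log_4(\Lambda w_m(S))\rfloor$ can have positive capacity.

**Greedy purchases.** A *piece* for agent $j$ is a triple $(m,k,s)$ with $0<s<\eta$ and right derivative $g'_{j,m}(s)>0$. We also write it as $(e,s)$. The agent ranks pieces by decreasing $g'_{j,m}(s)/\pi_e$, breaking ties by increasing lexicographic order of $(m,k,s)$. By concavity,
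$$\text{decreasing }k\text{ or }s\text{ turns a piece into a piece ranked no later.}\tag{3}$$
A set of pieces of listing $e$ costs $\pi_e$ times its length.

Given an offered set of pieces and an allowance $\beta$, the *greedy purchase* takes each offered piece whose offered predecessors cost less than $\beta$. This is the fractional knapsack rule. It spends the smaller of $\beta$ and the total offered cost, and it maximizes total marginal value subject to the allowance.

For a finitely supported vector $h\ge0$ of spending caps, let $O_j(h)$ consist of the pieces $(e,s)$ of agent $j$ with $\pi_es<h_e$. We use two quantities:

- $b_{j,e}(h,\beta)$ is the spending on listing $e$ in the greedy purchase from $O_j(h)$ with allowance $\beta$.
- $A_j(\omega;h)$ is the cost of the pieces of $O_j(h)$ ranked before $\omega$. It is defined for every piece $\omega$, offered or not.

**Rationing.** Let $h(S)\ge0$ solve
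$$Kh+\sum_{j\in S}b_j(h,1)=c(S).\tag{4}$$
Thus each cap is a $1/K$ fraction of the listing's unsold capacity. Lemma 2 shows that the solution exists and is unique.

**Menus.** For $j\ne i$, let $d^{-i}_{j,e}$ be the length of the set of pieces $(e,s)$ of agent $j$ with $A_j((e,s);h^{-i})<1$. This measures the interest of $j$ in listing $e$ in the market without $i$. Define
$$\kappa_{i,m}=\min\Big\{k\ge k_m^{-i}:\ \sum_{j\ne i}d^{-i}_{j,(m,k)}\le\tfrac32\sigma\Big\},\tag{5}$$
with $\min\emptyset=\infty$. With $e=(m,k_m^{-i})$, agent $i$ is offered resource $m$ in two parts:

- The first $h^{-i}_e/\pi_e$ units are *base units*, sold through listing $e$. This quantity is at most $\eta$, by (2) and (4).
- Further units, up to a total of $\eta$, are *premium units*, sold through listing $(m,\kappa_{i,m})$. There are none if $\kappa_{i,m}=\infty$.

The menu $P_{i,\ell}$ consists of all bundles that cost at most $1/2$ under this tariff.

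**Algorithm 1** Rationed Menu Mechanism (`RMM`)

> **for** each agent $i$ **do**
>
> 1. Compute $w^{-i}$ from (1).
> 2. For each level $\ell$, solve (4) for $h^{-i}$, compute (5), and form $P_{i,\ell}$.
> 3. For each level $\ell$, let $a_{i,\ell}$ be the greedy purchase of agent $i$ from its base and premium pieces, with allowance $1/2$.
> 4. Allocate the bundle $f_i$ that maximizes $u_i$ among $a_{i,1},\dots,a_{i,L}$, breaking ties by level.
>
> **end for**

**Remark 1** *For piecewise linear reports with rational data, `RMM` runs in polynomial time. The NSW-maximizing utilities are then rational and exactly computable in polynomial time (Goel & Vazirani, 2011). The solution of (4) is the unique solution of a polynomial-size piecewise linear system, so it has polynomial bit length. It can be recovered by iterating the contraction in Lemma 2 and rounding with continued fractions. The search in (5) can stop after polynomially many indices, once all pieces of $(m,k)$ rank behind all offered pieces.*

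**Sequential versions.** `Round-RMM` runs `RMM` separately in each round, on that round's reported utilities and the budgets $B/T$.

`Quota-RMM` runs `RMM` once, before round 1. Agent $i$ reports the functions $g_{i,m}(q)=v_{i,m}\mathbb E\min\{q,X_{i,m}\}$, where $X_{i,m}=\sum_tx^{[t]}_{i,m}$. Its requests for resource $m$ are then served until its quota $f_{i,m}$ is exhausted.

## 4 Theoretical Guarantees

We state the one-shot guarantees first and then the sequential ones. All proofs are in the supplementary material.

**Theorem 1 (Exact Incentive Compatibility)** *For separable concave utilities, `RMM` is feasible and IC. It never allocates beyond a reported demand.*

IC follows directly from the menus. The substance of the theorem is that the agents' separate choices always fit within the budgets.

**Theorem 2 (Nash Social Welfare)** *There is an absolute constant $C$ such that, for every profile of separable concave utilities, the allocation $f$ of `RMM` satisfies the following.*

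*(a) $\mathbf{NSW}\ge\mathbf{OPT}/(4\cdot10^5)$.*

*(b) For every feasible allocation $y$ and every $\tau\ge2$,*
$$\big|\{i:\ u_i(y_i)>\tau\,u_i(f_i)\}\big|\le CN\,\frac{\log^3\tau}{\tau}.$$

Part (b) is optimal up to the logarithmic factor, even without incentives. With one resource and linear utilities, at least half of the agents receive at most $2/N$. A competing allocation can give $3\tau/N$ to each of $\lfloor N/(3\tau)\rfloor$ of them. This near-optimal tail is what yields the correct exponent of $T$ below.

**Theorem 3 (Zero Full Exploitability)** *`Round-RMM` is a deterministic sequential mechanism with zero full exploitability. There is an absolute constant $C'$ such that, for all $N,M,T$, all valuations, and all demand sequences,*
$$\mathbf{NSW}\ge\frac{\mathbf{OPT}}{C'\,T^2\log^3(2T)}.$$

`Round-RMM` ignores past allocations and splits the stock evenly across rounds. The next theorem shows that more elaborate policies cannot improve its worst-case exponent.

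**Theorem 4 (Necessary Dependence on the Horizon)** *For every $T\ge2$, there are fixed valuations and a distribution of demand sequences, with $N=T^2$ and $M=T2^{T-1}$, on which every sequential mechanism satisfies*
$$\mathbb E\big[\mathbf{NSW}/\mathbf{OPT}\big]\le12/T^2.$$
*This holds even if the mechanism is randomized, knows the distribution, and receives truthful reports.*

One factor of $T$ comes from not knowing in which round a resource is best used. The other comes from not knowing which agents will return. By Theorems 3 and 4, requiring zero full exploitability increases the optimal worst-case ratio, as a function of $T$, by at most a factor $O(\log^3(2T))$.

**Theorem 5 (Private Forecasts)** *Fix the valuations, and let the demands have any joint distribution with finite means and $\operatorname{std}(X_{i,m})\le\rho\,\mathbb EX_{i,m}$ for all $i,m$. Suppose that each agent knows the distributions of its own totals and makes its initial report before observing any demands. Under `Quota-RMM`, truthful reporting and requesting maximize each agent's expected utility against any fixed reports of the others. Under truthful behavior,*
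$$\Big(\prod_i\mathbb E\,U_i\Big)^{1/N}\ge\frac{\mathbb E\,\mathbf{OPT}}{4\cdot10^5\,(2+\rho^2)}.$$

Unlike Theorem 3, this result concerns expected utilities. If each $x^{[t]}_{i,m}$ has the same distribution in every round, $\rho$ can be taken to be the largest one-round coefficient of variation, whatever the correlations. The guarantee is then independent of $N$, $M$, and $T$.

## 5 Conclusion & Future Work

With separable concave utilities, deterministic exact IC costs only a constant factor in one-shot NSW. With demands arriving over $T$ rounds, the optimal worst-case loss is quadratic up to logarithmic factors, and a mechanism with zero full exploitability attains it.

Our constant is too large for practice, and `RMM` may leave most of the stock unused. It remains open to find a small constant, to close the logarithmic gap between Theorems 3 and 4, and to handle concave utilities that are not separable.

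## References

Martin Aleksandrov and Toby Walsh. Strategy-proofness, envy-freeness and Pareto efficiency in online fair division with additive utilities. In *PRICAI*, 2019. arXiv:2006.15900.

Yossi Azar, Joseph Naor, and Raphael Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18(2), 1995.

Siddhartha Banerjee, Vasilis Gkatzelis, Artur Gorokh, and Billy Jin. Online Nash social welfare maximization with predictions. In *SODA*, 2022.

Richard Cole, Vasilis Gkatzelis, and Gagan Goel. Mechanism design for fair division: Allocating divisible items without payments. In *EC*, 2013.

Michael G. Crandall and Luc Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78(3), 1980.

Jacques H. Drèze. Existence of an exchange equilibrium under price rigidities. *International Economic Review*, 16(2), 1975.

Alon Eden, Michal Feldman, Kira Goldner, Simon Mauras, and Divyarthi Mohan. Constant approximation for private interdependent valuations. In *FOCS*, 2023.

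Jugal Garg, Yixin Tao, and László A. Végh. Approximating competitive equilibrium by Nash welfare. In *SODA*, 2025.

Gagan Goel and Vijay V. Vazirani. A perfect price discrimination market model with production, and a rational convex program for it. *Mathematics of Operations Research*, 36(4), 2011.

Parisa Hassanzadeh, Eleonora Kreacic, Sihan Zeng, Yuchen Xiao, and Sumitra Ganesh. Sequential fair resource allocation under a Markov decision process framework. In *ICAIF*, 2023.

Ramtin Salamat, Sean R. Sinclair, and Seyed M. R. Iravani. Incentive compatible mechanisms for sequential fair resource allocation with private demands. arXiv:2611.26800, 2026.

Donald M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2), 1978.

Sihan Zeng, Sujay Bhatt, Alec Koppel, and Sumitra Ganesh. Regularized proportional fairness mechanism for resource allocation without money. *Transactions on Machine Learning Research*, 2024.

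Sihan Zeng, Sujay Bhatt, Alec Koppel, and Sumitra Ganesh. Building sequential resource allocation mechanisms without payments. 2025.

# Supplementary Materials

## 6 Notation

| Symbol | Meaning |
|---|---|
| $w(G)$ | total weight $\sum_{m\in G}w_m$ of a set of resources |
| $h^0$, $h^{-i}$ | solutions of (4) with all agents, and without agent $i$ |
| $\Gamma_\ell$ | $\Lambda_\ell/\sigma_\ell=80\cdot2^\ell\ell(\ell+1)$ |
| $\vee$, $\wedge$, $(\cdot)^+$ | coordinatewise maximum, minimum, and positive part |
| $\lVert\cdot\rVert$ | the $\ell_1$ norm |

## 7 Preliminaries – Stability of Weights and Caps

The first lemma combines a lattice argument in the style of Topkis (1978) with the first-order inequality used by Cole et al. (2013).

**Lemma 1 (Weights)** *For every $S\subseteq[N]$, the following hold.*

*(a) $F_m(\alpha(S))=\sum_{j\in S}\alpha_j(S)g_{j,m}(z_{j,m}(S))$, and hence $\sum_mw_m(S)=|S|+1$.*

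*(b) For $i\in S$, we have $w(S\setminus\{i\})\le w(S)$ and $\|w(S)-w(S\setminus\{i\})\|=1$.*

*(c) For each $m$, all but at most one $i\in S$ satisfy $w_m(S\setminus\{i\})\ge w_m(S)/4$.*

**Proof.** (a) Let $y$ be feasible. By concavity, $(1-\epsilon)z(S)+\epsilon y$ gives agent $j$ at least $(1-\epsilon)u_j(z_j(S))+\epsilon u_j(y_j)$. Using the optimality of $z(S)$ and letting $\epsilon\to0$ gives
$$\sum_{j\in S}\alpha_j(S)u_j(y_j)\le|S|,\tag{6}$$
with equality at $y=z(S)$. Maximizing the left side separates across resources, which proves (a).

(b) A maximizer in (1) takes the one unit with the highest weighted marginal values. Therefore
$$F_m(\alpha)=\sum_j\alpha_jg_{j,m}(0)+\int_0^\infty\min\Big\{1,\ \sum_j\operatorname{length}\{s\in(0,1):\alpha_jg'_{j,m}(s)>\theta\}\Big\}\,d\theta.$$
The $j$-th length is a nondecreasing function of $\alpha_j$ alone, and $\min\{1,\cdot\}$ is concave. Hence $F=\sum_mF_m$ is submodular: $F(\alpha\vee\alpha')+F(\alpha\wedge\alpha')\le F(\alpha)+F(\alpha')$.

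On nonnegative vectors with support exactly $S$, define $\Phi_S(\alpha)=F(\alpha)-\sum_{j\in S}\log\alpha_j$. Evaluating at $z(S)$ gives $F(\alpha)\ge\sum_{j\in S}\alpha_j/\alpha_j(S)$, with equality at $\alpha(S)$. It follows that $\alpha(S)$ is the unique minimizer of $\Phi_S$.

Now put $\alpha=\alpha(S)$ and $\alpha'=\alpha(S\setminus\{i\})$. Submodularity gives
$$\Phi_S(\alpha\vee\alpha')+\Phi_{S\setminus\{i\}}(\alpha\wedge\alpha')\le\Phi_S(\alpha)+\Phi_{S\setminus\{i\}}(\alpha').$$
By uniqueness, $\alpha\wedge\alpha'=\alpha'$, so $\alpha'\le\alpha$. Each $F_m$ is nondecreasing, which proves the inequality in (b). The norm identity follows from (a).

(c) Applying (6) to $z(S\setminus\{i\})$ gives $\sum_{j\in S\setminus\{i\}}\alpha_j/\alpha'_j\le|S|$. Each of these $|S|-1$ ratios is at least $1$, so each is at most $2$. Thus
$$F_m(\alpha')\ge\tfrac12\big(F_m(\alpha)-\alpha_ig_{i,m}(z_{i,m}(S))\big).$$
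By (a), the subtracted term exceeds $F_m(\alpha)/2$ for at most one $i$. ■

The second lemma uses the link between monotonicity and $\ell_1$ nonexpansiveness (Crandall & Tartar, 1980).

**Lemma 2 (Caps)** *For every set $J$ of agents and every finitely supported $c\ge0$, the equation $Kh+\sum_{j\in J}b_j(h,1)=c$ has a unique solution $h\ge0$. If $h'$ is the solution for $(J',c')$, then*
$$K\|(h-h')^+\|\le\|c-c'\|+|J'\setminus J|.$$

**Proof.** By (3), the pieces of a listing $e$ ranked before a piece $\omega$ form an initial interval. Let $y_{j,e}(\omega)$ be its cost. Then
$$A_j(\omega;h)=\sum_e\min\{h_e,y_{j,e}(\omega)\}.\tag{7}$$
An offered piece $(e,s)$ is therefore bought with allowance $1$ exactly when
$$\pi_es+\sum_{e'\ne e}\min\{h_{e'},y_{j,e'}(e,s)\}<1.$$
The pieces of $e$ satisfying this inequality form an initial interval. It does not depend on $h_e$, and it shrinks as the other caps grow. Hence $b_{j,e}(h,1)=\min\{h_e,D_{j,e}(h)\}$, where $D_{j,e}$ is independent of $h_e$ and nonincreasing in the other coordinates.

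It follows that $R_j(h)=h-b_j(h,1)$ is nonnegative and nondecreasing in every coordinate of $h$. Total spending $\|b_j(h,1)\|$ is also nondecreasing in $h$. For any cap vectors $h,h'$, these two facts give
$$\|(R_j(h)-R_j(h'))^+\|\le\|R_j(h\vee h')-R_j(h')\|\le\|(h-h')^+\|.\tag{8}$$
Exchanging $h$ and $h'$ and adding shows that $R_j$ is nonexpansive.

The equation in the lemma is equivalent to
$$h=\frac{c+\sum_{j\in J}R_j(h)}{K+|J|}.$$
Any solution vanishes outside the support of $c$. On nonnegative vectors vanishing outside that support, the right side is a contraction with factor $|J|/(K+|J|)$. This proves existence and uniqueness.

Finally, let $n=|J\cap J'|$. Subtracting the two equations and dropping the terms for $J\setminus J'$ gives
$$(K+n)(h-h')\le c-c'+\sum_{j\in J\cap J'}\big(R_j(h)-R_j(h')\big)+\sum_{j\in J'\setminus J}b_j(h',1).$$
Take positive parts and norms, and apply (8) together with $\|b_j(h',1)\|\le1$. ■

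The functions of $\Lambda w_m(S)$ in (2) are tents with slopes $\pm1$ on intervals with disjoint interiors. Thus $\|c(S)-c(S')\|\le\Lambda\|w(S)-w(S')\|$. Lemmas 1(b) and 2 now give
$$\|(h^{-i}-h^{-j})^+\|\le\frac{2\Lambda+1}K=\frac12,\qquad\|(h^0-h^{-i})^+\|\le\frac\Lambda K\le\frac14.$$
By (7), for all agents $i,j$ and every piece $\omega$ of agent $j$,
$$A_j(\omega;h^{-i})\le A_j(\omega;h^{-j})+\tfrac12,\tag{9}$$
$$A_j(\omega;h^0)\le A_j(\omega;h^{-i})+\tfrac14.\tag{10}$$

## 8 Proof of Theorems

### 8.1 Proof of Theorem 1

**Incentives.** Premium units cost at least as much as base units. By (3), the greedy purchase therefore takes an initial interval of each resource. It is a bundle in $P_{i,\ell}$ and maximizes the reported utility on that menu. Hence $f_i$ maximizes the reported utility on $\bigcup_\ell P_{i,\ell}$.

This union is the same for every nonzero report of agent $i$. It also contains the empty bundle, which the zero report yields. So the mechanism is IC. Pieces have positive marginal value, so no reported demand is exceeded.

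**Feasibility.** Fix a level $\ell$ and a resource $m$. We bound the total amount of $m$ in $a_{1,\ell},\dots,a_{N,\ell}$.

The offer to agent $j$ contains $O_j(h^{-j})$, and its allowance is $1/2$. Every piece $\omega$ that it buys thus has $A_j(\omega;h^{-j})<1/2$. By (9),
$$A_j(\omega;h^{-i})<1\quad\text{for every }i.\tag{11}$$

*Base units.* Fix $e=(m,k)$, and choose $i$ to maximize $h^{-i}_e$. A base piece of $e$ bought by $j\ne i$ lies in $O_j(h^{-i})$. By (11), it is also bought in the greedy purchase from $O_j(h^{-i})$ with allowance $1$. Agent $i$ itself spends at most $h_e^{-i}$ on base pieces of $e$. Total base spending on $e$ is therefore at most
$$h^{-i}_e+\sum_{j\ne i}b_{j,e}(h^{-i},1)\le c^{-i}_e\le\tfrac32\cdot4^k,$$
which buys at most $\frac32\sigma$ units.

By Lemma 1(b,c), all but at most one agent $j$ have $k_m^{-j}\in\{k_m([N])-1,\ k_m([N])\}$. The exceptional agent buys at most $\eta$ units. Base units thus total at most $3\sigma+\eta$.

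*Premium units.* Choose $i$ to minimize $\kappa_{i,m}$, and call the minimum $k$. If $k=\infty$, there are no premium purchases. Otherwise, suppose $j\ne i$ buys the premium piece $(m,\kappa_{j,m},s)$. Since $k\le\kappa_{j,m}$, (3) and (11) give $A_j((m,k,s);h^{-i})<1$. So $j$ buys at most $d^{-i}_{j,(m,k)}$ premium units. By (5), premium units total at most $\frac32\sigma+\eta$, including those of agent $i$.

Level $\ell$ therefore uses at most $\frac92\sigma+2\eta\le5\sigma=1/(\ell(\ell+1))$ units of $m$. The sum over all levels is at most $1$. ■

### 8.2 Proof of Theorem 2

Agents with zero utility make (a) trivial and never count in (b), so assume there are none.

Fix a level. For a resource $m$, put $e=(m,k_m([N]))$, $c_e=c_e([N])$, and $Z_e=\sum_jb_{j,e}(h^0,5/4)$. Call $m$ *clear* at this level if
$$c_e\ge\Lambda w_m/3\qquad\text{and}\qquad Z_e\le c_e/2.\tag{12}$$
We show that clear resources are cheap for every agent, and that most of the weight becomes clear at a low level.

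**Lemma 3** *Let $G$ be a set of resources that are clear at level $\ell$. For every agent $i$ and every $y_i\in[0,1]^M$,*
$$\sum_{m\in G}g_{i,m}(y_{i,m})\le\Gamma_\ell\Big(3+2\sum_{m\in G}w_my_{i,m}\Big)u_i(f_i).$$

**Proof.** Let $m\in G$, with $e$ as above. By (4) and (12),
$$Kh^0_e\ge c_e-Z_e\ge c_e/2\ge Z_e.$$
Since $c_e>0$, the quantity $r=h^0_e/\pi_e$ is positive. It is at most $\eta$ by (2) and (4).

For $j\ne i$, write $d_j=d^{-i}_{j,e}\le\eta$. The pieces counted by $d_j$ form an initial interval. By (10), each has $A_j(\cdot\,;h^0)<5/4$. Those with $s<r$ are therefore bought from $O_j(h^0)$ with allowance $5/4$, so $\pi_e\min\{d_j,r\}\le b_{j,e}(h^0,5/4)$. It follows that
$$\sum_{j\ne i}d_j\le\frac\eta r\sum_{j\ne i}\min\{d_j,r\}\le\frac{\eta Z_e}{h^0_e}\le\eta K=\tfrac32\sigma.$$
Lemma 1(b) gives $k_m^{-i}\le k_m([N])$, so (5) implies $\kappa_{i,m}\le k_m([N])$. Agent $i$ can thus buy up to $\eta$ units of $m$ at unit price at most $\pi_e\le\Gamma_\ell w_m$.

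Put $p=\sum_{m\in G}w_my_{i,m}$ and $\lambda=1/(\Gamma_\ell(3+2p))$. Then $\lambda\le\sigma/(3\Lambda)\le\eta$. The bundle with $\lambda y_{i,m}$ units of each $m\in G$ costs at most $\lambda\Gamma_\ell p\le1/2$, so it lies in $P_{i,\ell}$. By concavity and nonnegativity, its utility is at least $\lambda\sum_{m\in G}g_{i,m}(y_{i,m})$. ■

**Lemma 4** *For $2\le n\le L$, let $V_n$ be the set of resources that are clear at neither level $n-1$ nor level $n$. Then $w(V_n)\le\frac32N2^{-n}$.*

**Proof.** The first condition in (12) holds exactly when $\Lambda w_m\in\bigcup_k[\frac32\cdot4^k,\,3\cdot4^k]$. For every $x>0$, this union contains $x$ or $2x$. Each resource therefore meets the first condition at level $n-1$ or level $n$.

At a fixed level, a resource that meets the first condition and fails the second has $Z_e>\Lambda w_m/6$. Since $\sum_eZ_e\le5N/4$, these resources have total weight at most $15N/(2\Lambda)$. Hence
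$$w(V_n)\le\tfrac{15}2N\big(2^{-n-3}+2^{-n-4}\big)\le\tfrac32N2^{-n}.\qquad■$$

**Proof of (a).** Define the utility shares $\phi_i(G)=\sum_{m\in G}g_{i,m}(z_{i,m})/u_i(z_i)$. Then $\phi_i([M])=1$, and $\sum_i\phi_i(G)\le w(G)$ by Lemma 1(a).

By Lemma 4, at most $3N2^{-n}$ agents have $\phi_i(V_n)>1/2$. For $n=L$ this bound is less than $1$. So each agent has a least $n_i\in\{2,\dots,L\}$ with $\phi_i(V_{n_i})\le1/2$, and
$$\frac1N\sum_in_i\le2+\sum_{n\ge2}3\cdot2^{-n}=\frac72.$$
At level $n_i-1$ or level $n_i$, the clear resources carry at least a quarter of $u_i(z_i)$. With $p_i=\sum_mw_mz_{i,m}$, Lemma 3 gives
$$u_i(z_i)\le4\,\Gamma_{n_i}(3+2p_i)\,u_i(f_i).$$
Moreover, $\frac1N\sum_ip_i\le(N+1)/N\le2$. The functions $n\mapsto\log(80\cdot2^nn(n+1))$ and $p\mapsto\log(3+2p)$ are increasing and concave. Jensen's inequality yields
$$\frac{\mathbf{OPT}}{\mathbf{NSW}}\le4\cdot80\cdot2^{7/2}\cdot\frac72\cdot\frac92\cdot7<4\cdot10^5.$$

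**Proof of (b).** Let $I$ be the set to be bounded, and put $\bar y=(y+z)/2$. By concavity, $u_i(\bar y_i)\ge\frac12\max\{u_i(y_i),u_i(z_i)\}$. Now define $\phi_i(G)=\sum_{m\in G}g_{i,m}(\bar y_{i,m})/u_i(\bar y_i)$. Since $\bar y$ is feasible, (1) gives $\sum_i\phi_i(G)\le2w(G)$.

Let $G_\ell$ consist of the resources that are clear for the first time at level $\ell$. We claim that
$$2^\ell w(G_\ell)\le8N.\tag{13}$$
For $\ell\ge3$, this follows from $G_\ell\subseteq V_{\ell-1}$ and Lemma 4. For $\ell\le2$, it follows from $w([M])=N+1$.

Put $p_{i,\ell}=\sum_{m\in G_\ell}w_m\bar y_{i,m}$, so that $\sum_ip_{i,\ell}\le w(G_\ell)$. Every $i\in I$ has $u_i(f_i)<2u_i(\bar y_i)/\tau$, so Lemma 3 gives
$$\phi_i(G_\ell)\le\frac{2\Gamma_\ell}{\tau}(3+2p_{i,\ell}).$$

For $2\le n\le L$, the sets $G_1,\dots,G_n,V_n$ cover all resources. Sum the corresponding shares over $i\in I$. Using $\sum_{\ell\le n}\Gamma_\ell\le2\Gamma_n$, (13), and Lemma 4, we obtain
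$$|I|\le\frac{12\Gamma_n}\tau|I|+\frac{2560\,Nn^2(n+1)}\tau+\frac{3N}{2^n}.\tag{14}$$

If $\tau<24\Gamma_2$, the theorem holds for large enough $C$ because $|I|\le N$. Otherwise, choose the largest $n\in\{2,\dots,L\}$ with $24\Gamma_n\le\tau$. Then $n\le\log_2\tau$, and the first term on the right of (14) is at most $|I|/2$. There are two cases for the last term.

- If $n<L$, then $24\Gamma_{n+1}>\tau$, so the last term is $O(Nn^2/\tau)$.
- If $n=L$, the last term is at most $3/8$, which is at most $3|I|/8$ unless $I$ is empty.

In both cases, $|I|=O(Nn^3/\tau)=O(N\log^3\tau/\tau)$. ■

### 8.3 Proof of Theorem 3

Each round uses at most $B/T$ and respects the reported demands, so the mechanism is feasible.

Fix the other agents' reports. In each round, the menus available to agent $i$ do not depend on its reports in any round. By Theorem 1, truthful reporting maximizes its utility in every round simultaneously. Its full exploitability is therefore zero.

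For the welfare bound, assume $\mathbf{OPT}>0$. Let $(y^{[t]})_t$ be a hindsight optimum, with total utilities $U_i^*$. The allocation $y^{[t]}/T$ is feasible for the budgets $B/T$. It gives each agent at least a $1/T$ fraction of its round-$t$ hindsight utility.

Apply Theorem 2(b) to $y^{[t]}/T$ in each round. An agent outside all $T$ exceptional sets satisfies $U_i^*\le T\tau U_i$. Hence, for $\tau\ge2$,
$$\frac1N\big|\{i:U_i^*>T\tau U_i\}\big|\le CT\,\frac{\log^3\tau}\tau.$$
Letting $\tau\to\infty$ shows that every $U_i$ is positive. With $\tau_0=2+T\log^3(2T)$, integrating this tail gives
$$\frac1N\sum_i\log\frac{U_i^*}{TU_i}\le\log\tau_0+CT\int_{\tau_0}^\infty\frac{\log^3\tau}{\tau^2}\,d\tau=\log\tau_0+O(1).$$
Thus $\mathbf{OPT}/\mathbf{NSW}=O(T\tau_0)=O(T^2\log^3(2T))$. ■

### 8.4 Proof of Theorem 4

**The instance.** There are $T$ groups of $T$ agents, and $T$ families of $2^{T-1}$ resources. Groups and families are indexed by $\mathbb Z_T$, and every budget is $1$. Put $H=2T^2$. For $t\in[T]$, agents in group $\gamma$ have valuation $H^t/2^{T-t}$ for each resource in family $\gamma+t$. This defines every valuation exactly once.

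Make the following random choices independently.

- In each family $\nu$, let $Q_{\nu,1}$ be the whole family. For $t<T$, let $Q_{\nu,t+1}$ be a uniformly random half of $Q_{\nu,t}$. Thus $|Q_{\nu,t}|=2^{T-t}$. Put $Q_{\nu,T+1}=\emptyset$.
- In each group, assign the exit times $1,\dots,T$ to the agents by a uniformly random bijection.

In round $t$, every agent of group $\gamma$ with exit time at least $t$ demands one unit of each resource in $Q_{\gamma+t,t}$. All other demands are zero. Let $(\gamma,t)$ denote the agent of group $\gamma$ with exit time $t$.

**The hindsight optimum.** In round $t$, give agent $(\gamma,t)$ all of $Q_{\gamma+t,t}\setminus Q_{\gamma+t,t+1}$. These sets are disjoint, and the agent's utility is at least $H^t/2$. Hence $\mathbf{OPT}\ge\frac12H^{(T+1)/2}$ in every realization.

**Any sequential mechanism.** Let $\theta_{\nu,t}$ be the amount of family $\nu$ allocated in round $t$, divided by $2^{T-t}$. Condition on the mechanism's random bits and on the demands through round $t$. The single resource in $Q_{\nu,T}$ is then uniform in $Q_{\nu,t}$. Its expected allocation in round $t$ is therefore $\mathbb E\theta_{\nu,t}$, and its budget constraint gives
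$$\sum_t\mathbb E\theta_{\nu,t}\le1.\tag{15}$$

Group $\gamma$ receives total utility $H^t\theta_{\gamma+t,t}$ in round $t$. Under the same conditioning, agent $(\gamma,t)$ is uniform among the group's $T-t+1$ active agents. Its utility from earlier rounds is at most $\sum_{t'<t}H^{t'}\le2H^{t-1}$, and it has no later demands. So $Y_{\gamma,t}=(T-t+1)U_{(\gamma,t)}/H^t$ satisfies
$$\mathbb EY_{\gamma,t}\le\mathbb E\theta_{\gamma+t,t}+\frac{2T}H=\mathbb E\theta_{\gamma+t,t}+\frac1T.$$
By (15), the average of the $T^2$ variables $Y_{\gamma,t}$ has expectation at most $2/T$. The AM–GM inequality and $(T!)^{1/T}\ge T/3$ give
$$\mathbb E\,\mathbf{NSW}=\frac{H^{(T+1)/2}}{(T!)^{1/T}}\ \mathbb E\Big[\prod_{\gamma,t}Y_{\gamma,t}^{1/T^2}\Big]\le\frac{6H^{(T+1)/2}}{T^2}.$$
Dividing by the lower bound on $\mathbf{OPT}$ completes the proof. ■

### 8.5 Proof of Theorem 5

With quotas $q_i$, any sequence of requests gives agent $i$ utility at most $\sum_mv_{i,m}\min\{q_{i,m},X_{i,m}\}$. Truthful requests attain this bound on every demand path. Its expectation is the separable concave utility $\sum_mg_{i,m}(q_{i,m})$, so the incentive claim follows from Theorem 1.

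Let $X$ be one of the totals, with mean $\mu>0$. The Cauchy–Schwarz inequality gives
$$\mu^2\le\mathbb E\Big[\frac X{X+\mu}\Big]\,\mathbb E[X(X+\mu)]\le(2+\rho^2)\mu^2\,\mathbb E\Big[\frac X{X+\mu}\Big].$$
Since $\min\{\mu,X\}\ge\mu X/(X+\mu)$, we have $\mathbb E\min\{\mu,X\}\ge\mu/(2+\rho^2)$. By concavity,
$$\mathbb E\min\{q,X\}\ge\frac q{2+\rho^2}\qquad\text{for }0\le q\le\mu.\tag{16}$$
This also holds trivially when $\mu=0$.

Let $\bar q_{i,m}$ be the expected total allocation in a hindsight optimum that never exceeds demands, and let $U_i^*$ be the utilities in that optimum. Then $\bar q$ is feasible, $\bar q_{i,m}\le\mathbb EX_{i,m}$, and $\mathbb EU_i^*=\sum_mv_{i,m}\bar q_{i,m}$. Theorem 2(a), (16), and Hölder's inequality give
$$4\cdot10^5\Big(\prod_i\mathbb EU_i\Big)^{1/N}\ge\Big(\prod_i\sum_mg_{i,m}(\bar q_{i,m})\Big)^{1/N}\ge\frac{\big(\prod_i\mathbb EU_i^*\big)^{1/N}}{2+\rho^2}\ge\frac{\mathbb E\,\mathbf{OPT}}{2+\rho^2}.\qquad■$$
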